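\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Dist}{\mathcal D}
\newcommand{\HS}{\mathcal H}
\newcommand{\Ss}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\hh}{\hat h}
\newcommand{\LD}{L_{\Dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\title[Conditioning Is Enough]{Conditioning Is Enough:\\ A canonical surrogate for uniform convergence, and how much must be forgotten}
\author{Claude}
\date{Autonomous unpublished manuscript}

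\begin{document}

\begin{abstract}
When a learned predictor lies in no class with uniformly small generalization error, one may try to replace it by a nearby surrogate that does.
\citet{NDR} proposed to build surrogates by conditioning on a $\sigma$-field.
We determine which $\sigma$-field to use, whether other surrogates can do better, and how much of the data must be forgotten.
The $\sigma$-field is generated by the losses of the predictor on $n$ fresh points, observed through Laplace noise.
For classification, this one construction is as good as \emph{every} surrogate, up to a factor of $15$ and an additive $5/\sqrt n$, for every algorithm, distribution, and sample size.
For general bounded losses, a surrogate of cost $\delta\ge n^{-1/2}$ is matched by conditioning at cost $O(\delta^{2/3}/\log^{1/3}(e/\delta))$, and this rate is exact.
Finally, on a sample space with $N$ points, it suffices to forget $(1+o(1))\log_2\log N$ bits of the entire dataset, and some interpolating classifiers require that many.
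\end{abstract}

\maketitle

\section{Introduction}

Most generalization bounds place the learned predictor in a class over which empirical risk is uniformly close to risk.
\citet{NK} showed that an accurate interpolating classifier may belong to no such class, even one chosen with knowledge of the algorithm and the data distribution.
One response is to ask for uniform control only over the predictors that fit the data \citep{ZSS,KZSS}.

A second response, due to \citet{NDR}, is to apply uniform convergence to a \emph{surrogate} that imitates the learned predictor $\hh$.
Arguments by compression \citep{AGNZ}, distillation \citep{HJTW}, and lossy source coding \citep{SGRS} have a similar shape.
As a general source of surrogates, \citet{NDR} suggested the conditional distribution of $\hh$ given a $\sigma$-field $\cF$.
They observed that the two extreme choices of $\cF$ give tautologies, found a useful intermediate choice for one classifier on the hypercube, and asked how many bits of the training data must be forgotten to recover uniform convergence.

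In this line of work the surrogate is left to the analyst, so the failure of one candidate says little about the next.
For example, \citet{HRTSRD} show that perturbing the parameters by Gaussian noise cannot explain gradient descent through information bounds, but this does not rule out other surrogates.
To our knowledge, no earlier construction comes with a guarantee relative to all of its competitors.

In this work, we give such a construction.
Draw $n$ fresh points, record the loss of $\hh$ on each, add standard Laplace noise to the records, and condition on the result.
In Section~\ref{sec:cost} we define the \emph{cost} of a surrogate to be its disagreement with $\hh$ on test data plus its uniform convergence bound.
In Section~\ref{sec:canonical} we prove that, for classification, the construction has the least possible cost up to a universal factor and an additive $O(n^{-1/2})$.
It also reproduces every surrogate of small cost, on the training data as well as the test data.
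Whether any surrogate argument can succeed is therefore a question about one explicit object.

In Section~\ref{sec:real} we turn to real-valued losses.
Conditioning still succeeds whenever any surrogate does, but it can lose a power in the rate, and we find that loss exactly.
In Section~\ref{sec:bits} we determine the number of bits that must be forgotten, both in the worst case and for the hypercube classifier.

The tools we combine are well known.
The link between Rademacher averages and sequential prediction under absolute loss goes back to \citet{Cover} and \citet{CFHHSW}; see \citet{FRS} for versions with penalties.
\citet{GM} use Rademacher averages to bound information complexities.
Our change of measure is the PAC-Bayes argument \citep{McAllester,Catoni}.
Conditioning on labelled random points is studied by \citet{HKS}, and conditioning on a noisy observation is a standard way to decompose a measure \citep{Eldan,EAM}.
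Recently, \citet{Liu} and \citet{LZ} characterized suprema of Gaussian and Bernoulli processes by rate--distortion integrals, the latter through Bayesian estimation in a noisy channel.
Those results measure the complexity of a given class or distribution, and we do not use them.
What is new here is that one posterior competes with all approximating classes at once.

\subsection{Contributions}
Our contributions are the following.
\begin{enumerate}
\item Constructing a canonical surrogate by conditioning, and proving that it is optimal for every classification algorithm, up to a universal factor and an additive $O(n^{-1/2})$ (Theorem~\ref{thm:main}).
\item Characterizing the algorithms that have a nearby surrogate in a structural Glivenko--Cantelli class. For classification, they are those whose errors can be predicted from $o(n)$ fresh examples (Corollary~\ref{cor:sgc}).
\item Finding the exact worst-case price of conditioning for real-valued losses (Theorems~\ref{thm:realupper} and~\ref{thm:reallower}).
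\item Showing that $\log_2\log N$ bits in total is the sharp worst-case amount of forgetting on a sample space of size $N$ (Theorems~\ref{thm:bitsupper} and~\ref{thm:bitslower}).
\end{enumerate}

\section{Preliminaries}

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a distribution $\Dist$ on $\Ss$, and let $\ell:\HS\times\Ss\to[0,1]$ be a loss.
The learned predictor $\hh$ is any random element of $\HS$ defined jointly with $S$.
We write $\nu$ for its marginal distribution and $f=\ell(\hh,\cdot)$ for its loss function.
A Gibbs classifier is a distribution $Q$ on $\HS$, with loss $\ell(Q,z)=\int\ell(h,z)\,Q(dh)$.
For a bounded function $g$ on $\Ss$, put
\[
\LD g=\int g\,d\Dist,\qquad L_Sg=\frac1n\sum_{i=1}^ng(Z_i),\qquad \Delta_Sg=\LD g-L_Sg .
\]
Following \citet{NDR}, a sequence of classes $G_p$, attached to a sequence of learning problems, is \emph{structural Glivenko--Cantelli} (SGC) if $\EE\sup_{g\in G_p}|\Delta_Sg|\to0$.

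Logarithms are natural, $H$ is entropy, and $I$ is mutual information.
Spaces are standard Borel and maps are jointly measurable.
To keep suprema measurable, we assume that every family of pairs $(g_v,b(v))$ below consists of pointwise limits of a countable subfamily.
The families we construct have this property.

\section{The Cost of a Surrogate}\label{sec:cost}

A surrogate should be close to $\hh$ and should satisfy a uniform bound.
Closeness of expected risks is too weak a requirement, since the nonrandom Gibbs classifier $\nu$ always meets it; this is one of the tautologies noted by \citet{NDR}.
We therefore compare losses point by point.
As in structural risk minimization, the uniform bound may vary over the class.

\begin{definition}[Surrogates and their cost]\label{def:cost}
Let $(g_v)_{v\in\mathcal V}$ be a nonrandom family of functions $\Ss\to[0,1]$.
A nonrandom function $b:\mathcal V\to[0,\infty)$ is a \emph{uniform bound} for the family if
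\begin{equation}\label{eq:ub}
\EE\sup_{v\in\mathcal V}\big[\,|\Delta_Sg_v|-b(v)\big]\le0 .
\end{equation}
A \emph{surrogate} consists of a family, a uniform bound for it, and a random index $V$ coupled in any way with $(S,\hh)$. Its \emph{cost} is
\[
\EE\big[\LD|f-g_V|+b(V)\big].
\]
Let $C_\star$ be the infimum of the cost over all surrogates.
A surrogate is obtained by \emph{conditioning on} a random element $W$ if $V=W$ and $g_w=\ell(\PP[\hh\in\cdot\mid W=w],\cdot)$.
\end{definition}

Every part of a surrogate may depend on $\Dist$, $n$, and the algorithm, and the $g_v$ need not be losses of hypotheses.
Each surrogate yields the generalization bound
\begin{equation}\label{eq:gen}
\EE|\Delta_Sf|\le\text{cost}+\EE L_S|f-g_V| .
\end{equation}

\begin{remark}[Relationship with bounds for a single class]\label{rem:single}
Given a subclass $G$, the function
$b(v)=\EE\sup_{g\in G}|\Delta_Sg|+\one\{g_v\notin G\}$
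satisfies \eqref{eq:ub}, and $\EE b(V)$ is the bound used by \citet[Section~4]{NDR}.
Conversely, for any uniform bound $b$ and $\tau>0$, the class $G=\{g_v:b(v)\le\tau\}$ satisfies
\[
\EE\sup_{g\in G}|\Delta_Sg|\le\tau,\qquad \PP[g_V\notin G]\le\EE b(V)/\tau .
\]
\end{remark}

We leave the last term of \eqref{eq:gen} out of the cost because it is meant to be large when $\hh$ interpolates noisy labels.
Nothing is lost by doing so, since all surrogates of small cost give it nearly the same value.

\begin{lemma}[Surrogates agree on the training data]\label{lem:agree}
If $g_V$ and $g'_{V'}$ are surrogates with costs $\delta$ and $\delta'$, then
$\EE L_S|g_V-g'_{V'}|\le4(\delta+\delta')+2/\sqrt n$.
\end{lemma}

This lemma and the results of the next section are proved in Appendix~\ref{apx:canonical}.

\section{A Canonical Surrogate}\label{sec:canonical}

\subsection{Construction}
Fix a noise level $\theta>0$.
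Independently of each other and of everything else, draw a ghost sample $T=(T_1,\dots,T_n)\sim\Dist^n$ and i.i.d.\ variables $\xi_1,\dots,\xi_n$ with density $e^{-|x|}/2$. Set
\[
Y_i=\ell(\hh,T_i)+\theta\xi_i,\qquad\cF=\sigma(T,Y).
\]
The conditional distribution of $\hh$ given $T=t$ and $Y=y$ is the Gibbs classifier
\[
Q_{t,y}(dh)\;\propto\;\exp\Big(-\frac1\theta\sum_{i=1}^n|y_i-\ell(h,t_i)|\Big)\,\nu(dh).
\]
Write $q_{t,y}=\ell(Q_{t,y},\cdot)$.
We call $q=q_{T,Y}$ the \emph{canonical surrogate}, and we write $I_\theta=I(\hh;Y\mid T)$ for the information it retains.

For each fixed $t$, the family $(q_{t,y})_{y\in\RR^n}$ is nonrandom and is obtained by conditioning on $Y$.
Its cost, averaged over the ghost sample, is
\[
C_\theta=\inf_\beta\,\EE\big[\LD|f-q|+\beta_T(Y)\big].
\]
The infimum is over measurable $\beta$ such that $\beta_t$ is a uniform bound for $(q_{t,y})_y$ for every $t$; call these \emph{admissible}.
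Some $t$ does at least as well as the average, so $C_\star\le C_\theta$.
Like any surrogate obtained by conditioning, $q$ depends on the distribution of $\hh$. It is a device for analysis, and we make no claim about computing it.

\subsection{Optimality for classification}

\begin{theorem}[The canonical surrogate is optimal]\label{thm:main}
Suppose that $\ell$ takes values in $\{0,1\}$, and let $\theta=1$.
For every learning algorithm, distribution, and sample size,
\[
C_\star\le C_1\le15\,C_\star+\frac5{\sqrt n}.
\]
Moreover, every surrogate $g_V$ of cost $\delta$ satisfies
\[
\EE\LD|q-g_V|\le13\delta+\frac3{\sqrt n},\qquad
\EE L_S|q-g_V|\le64\delta+\frac{22}{\sqrt n}.
\]
\end{theorem}

In particular, the canonical surrogate also minimizes the whole right side of \eqref{eq:gen}, up to a universal factor and an additive $O(n^{-1/2})$.
If removing label noise, pruning a network, or distilling it gives a surrogate of small cost, then conditioning on $\cF$ recovers that surrogate without being told what it is.

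The proof rests on two lemmas, valid for all losses in $[0,1]$.
Let $\psi(x)=|x|+e^{-|x|}-1$. This function is convex and satisfies
\begin{equation}\label{eq:psi}
\psi(x)=\EE|x+\xi_1|-\EE|\xi_1|,\qquad
\frac{x^2}{2+|x|}\le\psi(x)\le\min\Big\{|x|,\frac{x^2}2\Big\}.
\end{equation}
The first lemma says that, when a good surrogate exists, the noisy records carry little information and yet suffice to predict $f$.

\begin{lemma}[Information and prediction]\label{lem:info}
Given any surrogate, put
\[
\eta=\theta\,\EE\LD\psi\Big(\frac{f-g_V}\theta\Big)+2\,\EE b(V)+\frac1{2\sqrt n}.
\]
Then $I_\theta\le n\eta/\theta$, and some $\cF$-measurable random function $s:\Ss\to[0,1]$ satisfies $\theta\,\EE\LD\psi((f-s)/\theta)\le\eta$.
If the surrogate has cost $\delta$, then $\eta\le2\delta+1/(2\sqrt n)$.
\end{lemma}

Information alone gives a uniform bound of order $\sqrt{I_1/n}$, which would lose a square root.
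To avoid this, split the canonical surrogate as
\[
q=\EE[g_V\mid\cF]+\EE[f-g_V\mid\cF].
\]
The first term is a mixture of the competitor's functions, so it inherits their uniform bound.
The second has small variance as well as small information, so it converges at a fast rate.

\begin{lemma}[Transfer of uniform convergence]\label{lem:transfer}
Given any surrogate and any $\lambda>0$, there is an admissible $\beta$ with
\[
\EE\beta_T(Y)\le\EE b(V)+\frac{e^\lambda-1-\lambda}\lambda\,\EE\LD(f-g_V)^2+\frac{I_\theta+\log2}{\lambda n}.
\]
\end{lemma}

\subsection{When does a surrogate exist?}

\begin{corollary}[A criterion for SGC surrogates]\label{cor:sgc}
For a sequence of learning problems with losses in $[0,1]$ and $n\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are SGC classes of $[0,1]$-valued functions, and random functions $g$ that belong to them with probability tending to one, such that $\EE\LD|f-g|\to0$.
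\item[(b)] Statement \textup{(a)} holds with $g$ obtained by conditioning, and with the class of all values that $g$ can take.
\item[(c)] $C_1\to0$.
\item[(d)] $I_1=o(n)$.
\end{enumerate}
For losses in $\{0,1\}$, they are also equivalent to the following.
\begin{enumerate}
\item[(e)] For some $m=o(n)$, a rule that sees $m$ fresh points and the values of $f$ on them can output a function $s$ with $\EE\LD|f-s|\to0$. The rule may depend on the learning problem and the algorithm.
\end{enumerate}
\end{corollary}

Condition (d) plays the role for surrogates that sublinear entropy plays for a fixed class \citep{VC}.
It can rule out all nearby surrogates at once.

\begin{remark}[An interpolating classifier with no surrogate]
Let the features be uniform on a circle, let the labels be independent Bernoulli$(\alpha)$ noise with $\alpha\in(0,1)$ fixed, and let $\hh$ be the nearest neighbour rule.
Among the other $2n-1$ training and ghost points, the one closest to $T_i$ is a training point with probability at least $1/2$.
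A training point is closest to at most two others.
So the expected number of Voronoi cells of $\hh$ that contain a ghost point is at least $n/4$.
Given $T$ and the training features, the label and records of each cell are independent of those of the other cells.
Each occupied cell therefore contributes at least $c_\alpha=I(B;B+\xi_1)>0$, where $B$ is Bernoulli$(\alpha)$.
Thus $I_1=I(S;Y\mid T)\ge c_\alpha n/4$, and Lemma~\ref{lem:info} gives $C_\star\ge c_\alpha/8-1/(4\sqrt n)$.
\end{remark}

\section{Real-Valued Losses}\label{sec:real}

For a binary loss, the mean absolute error of a conditional expectation is twice its mean squared error.
This is the only place where the proof of Theorem~\ref{thm:main} uses the binary assumption.
For real-valued losses, a small absolute error calls for less noise, which lets more information through.
The best compromise is described by
\[
\omega(\delta)=\frac{\delta^{2/3}}{\log^{1/3}(e/\delta)},\qquad0<\delta\le1 .
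\]

\begin{theorem}[Conditioning for bounded losses]\label{thm:realupper}
Let $n^{-1/2}\le\delta\le1$, and suppose that some surrogate has cost at most $\delta$.
Then $C_\theta\le30\,\omega(\delta)$ for $\theta=\delta^{1/3}\log^{-2/3}(e/\delta)$.
\end{theorem}

We now show that no choice of $\sigma$-field improves this rate, including the logarithm.

\subsection{Construction}
Fix $1/n\le\delta\le1/4$, and put
\[
\epsilon=\omega(\delta),\qquad m=\lceil8\log(e/\delta)\rceil,\qquad B=\lceil n\epsilon\rceil,\qquad d=Bm .
\]
Let $\HS=\{\pm1\}^d$, and split each $h$ into blocks $h^1,\dots,h^B$ of length $m$.
A data point $z=(i,y,j,\tau)$ is uniform on $[d]\times\{\pm1\}\times[B]\times\{\pm1\}^m$.
With $d_H$ denoting Hamming distance, let
\[
\ell(h,z)=\epsilon\,\one\{h_i\ne y\}+\tfrac12\,\one\{d_H(h^j,\tau)\le m/4\}.
\]
Since $\epsilon\le1/2$, this loss lies in $[0,1]$.
Let $\hh$ minimize the empirical risk, with ties broken uniformly at random.

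\subsection{Failure of conditioning for this problem}
The second term of the loss is rarely nonzero, so a general surrogate can simply drop it.
A Gibbs classifier that matches the first term must stay near $\hh$ in Hamming distance, and it then keeps much of the second.

\begin{theorem}[The rate $\omega$ is necessary]\label{thm:reallower}
In this problem $C_\star\le3\delta$.
Every surrogate whose functions are losses of Gibbs classifiers on $\HS$ has cost at least $\omega(\delta)/16$.
In particular, this holds for every surrogate obtained by conditioning.
\end{theorem}

Both theorems are proved in Appendix~\ref{apx:real}.

\section{How Much Must Be Forgotten}\label{sec:bits}

Suppose now that $\Ss$ has $N\ge2$ points.
Conditioning on $W$ forgets $H(S\mid W)$ nats of the training data.
By Lemma~\ref{lem:info}, a successful canonical surrogate retains only $o(n)$ nats.
We show that almost all of the forgotten information can be put back.
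The proofs are in Appendix~\ref{apx:bits}.

\subsection{Introducing decoys}
We reveal a short list of datasets that contains the true one, and hide only its position in the list.
This uses the familiar approximation of a mixture by a few random draws \citep{Newman,Althofer}.

\begin{theorem}[Forgetting $\log\log N$ nats suffices]\label{thm:bitsupper}
Suppose that conditioning on $W$ gives a surrogate of cost $\delta$.
For every integer $m\ge1$, there is a random element $W'$ with $H(S\mid W')\le\log m$ such that conditioning on $W'$ gives a surrogate of cost at most
\[
\delta+3\sqrt{\frac{\log(2N)}{2m}} .
\]
\end{theorem}

Thus, for $0<\epsilon\le1$, the cost bounds of Theorems~\ref{thm:main} and~\ref{thm:realupper} can be met to within $3\epsilon$ while forgetting at most
\[
\log_2\log(2N)+2\log_2(1/\epsilon)+1
\]
bits. This is a total for the whole dataset, and it does not depend on $n$.

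\subsection{Failure of uniform convergence with fewer bits}

\begin{theorem}[Forgetting $\log\log N$ nats is necessary]\label{thm:bitslower}
Let $N\to\infty$ and $1\le n\le N^{1/8}$.
There are binary classification problems with $|\Ss|=N$, and deterministic, permutation-invariant, interpolating algorithms with risk at most $2/\log N$, such that every surrogate obtained by conditioning on any $W$ satisfies
\[
\EE b(W)\ge1-\frac{H(S\mid W)}{\log\log N}-o(1),
\]
uniformly in $W$.
\end{theorem}

These algorithms have $C_\star\to0$, as the zero function shows.
Even so, by Remark~\ref{rem:single}, no $\sigma$-field that forgets at most $(1-\epsilon)\log_2\log N$ bits, for a fixed $\epsilon>0$, places the surrogate in an SGC class with probability tending to one.

\subsection{Hypercube classifier}
In the example of \citet[Section~7]{NDR}, the features are uniform on $\{0,1\}^{2d}$ and determine the labels.
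The classifier errs at $x$ exactly when the antipode $1-x$ is a training point and $x$ is not.
Their surrogate forgets roughly $\log_2n+\frac12\log_2d$ bits of \emph{each} example.
The exact trade-off is as follows.

\begin{proposition}[Each forgotten bit halves the cost]\label{prop:cube}
Let $d\to\infty$ with $n=o(2^d)$, and fix an integer $k\ge0$.
Among surrogates obtained by conditioning that forget at most $k$ bits in total, the infimum of the cost is $2^{-k}+o(1)$.
\end{proposition}

\appendix

\section{Proofs for the canonical surrogate}\label{apx:canonical}

Throughout, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of everything else.
We require two standard facts, which we prove in the form needed.

\begin{lemma}[Desymmetrization]\label{lem:desym}
If $b$ is a uniform bound for $(g_v)$, then
\[
\EE\sup_v\Big[\frac1n\sum_i\varepsilon_ig_v(Z_i)-2b(v)\Big]\le\frac1{2\sqrt n}.
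\]
\end{lemma}

\begin{proof}
Write $g_v=\bar g_v+\LD g_v$.
Since $\LD g_v\in[0,1]$, the constant part contributes at most $\EE(\sum_i\varepsilon_i)^+/n\le1/(2\sqrt n)$.
For a fixed $J\subseteq[n]$ and either sign, Jensen's inequality over the variables outside $J$ gives
\[
\EE\sup_v\Big[\pm\frac1n\sum_{i\in J}\bar g_v(Z_i)-b(v)\Big]
\le\EE\sup_v\Big[\pm\frac1n\sum_{i=1}^n\bar g_v(Z_i)-b(v)\Big]\le0 .
\]
Condition on $\varepsilon$, apply this to $\{i:\varepsilon_i=1\}$ and to its complement, and add.
\end{proof}

\begin{lemma}[Sequential prediction]\label{lem:online}
Let $A\subseteq[0,1]^n\times[0,\infty)$ be nonempty, and let $R=\EE\sup_{(a,c)\in A}[\sum_i\varepsilon_ia_i-c]$.
There are functions $s_i=s_i(y_1,\dots,y_{i-1})\in[0,1]$ such that, for all $y\in\RR^n$ and $(a,c)\in A$,
\[
\sum_i|y_i-s_i|\le\sum_i|y_i-a_i|+c+R .
\]
\end{lemma}

\begin{proof}
For $0\le i\le n$, let
\[
\Phi_i=\EE\sup_{(a,c)\in A}\Big[-\sum_{k\le i}|y_k-a_k|+\sum_{k>i}\varepsilon_ka_k-c\Big].
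\]
Fix $i\ge1$ and $\varepsilon_{i+1},\dots,\varepsilon_n$, and put
\[
u(a,c)=-\sum_{k<i}|y_k-a_k|+\sum_{k>i}\varepsilon_ka_k-c,\qquad
\alpha_\pm=\sup_A\,(u\pm a_i),\qquad x=\frac{\alpha_+-\alpha_-}2 .
\]
Then $x\in[0,1]$, and $u+|a_i-x|\le(\alpha_++\alpha_-)/2$ on $A$.
By the triangle inequality,
\[
u-|y_i-a_i|\le\frac{\alpha_++\alpha_-}2-|y_i-x| .
\]
Let $s_i$ be the average of $x$ over the signs. It depends only on $y_1,\dots,y_{i-1}$.
Taking the supremum over $A$ and averaging gives $\Phi_i\le\Phi_{i-1}-|y_i-s_i|$.
Now sum over $i$, using $\Phi_0=R$ and $-\Phi_n=\inf_A[\sum_i|y_i-a_i|+c]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
We use the contraction principle with an offset \citep[Lemma~5]{MZ}: if $\phi$ is $1$-Lipschitz, then
$\EE\sup_{(a,c)}[\sum_i\varepsilon_i\phi(a_i)-c]\le\EE\sup_{(a,c)}[\sum_i\varepsilon_ia_i-c]$.
Let $b,b'$ be the two uniform bounds, and write $u=g_v-g'_{v'}$ and $c=2b(v)+2b'(v')$.
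Symmetrization, contraction, and Lemma~\ref{lem:desym} for each family give
\begin{align*}
\EE\sup_{v,v'}\big[L_S|u|-\LD|u|-2c\big]
&\le2\,\EE\sup_{v,v'}\Big[\frac1n\sum_i\varepsilon_i|u(Z_i)|-c\Big]\\
&\le2\,\EE\sup_{v,v'}\Big[\frac1n\sum_i\varepsilon_iu(Z_i)-c\Big]\le\frac2{\sqrt n}.
\end{align*}
Evaluate at $(V,V')$ and use $|g_V-g'_{V'}|\le|f-g_V|+|f-g'_{V'}|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Given $T$, apply Lemma~\ref{lem:online} to the pairs $a=(g_v(T_i))_{i\le n}$, $c=2nb(v)$.
This gives predictions $s_i=s_i(T,Y_{<i})$, and $\EE R\le\sqrt n/2$ by Lemma~\ref{lem:desym}.
Take $y=Y$ and $v=V$ in the conclusion, subtract $\sum_i|Y_i-f(T_i)|$ from both sides, and take expectations.
The noise $\xi_i$ is independent of $(f(T_i),g_V(T_i),s_i)$, and $T$ is independent of $(\hh,V)$.
So \eqref{eq:psi} gives
\begin{equation}\label{eq:regret}
\sum_i\EE\big[|Y_i-s_i|-|Y_i-f(T_i)|\big]
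=\sum_i\theta\,\EE\,\psi\Big(\frac{f(T_i)-s_i}\theta\Big)\le n\eta .
\end{equation}

Let $p(y\mid h,t)$ be the conditional density of $Y$, and let
\[
\rho_t(y)=\prod_i\frac1{2\theta}\exp\Big(-\frac{|y_i-s_i(t,y_{<i})|}\theta\Big).
\]
Integrating out $y_n,\dots,y_1$ in turn shows that $\rho_t$ is a probability density.
Since relative entropy is nonnegative,
\[
I_\theta\le\EE\log\frac{p(Y\mid\hh,T)}{\rho_T(Y)} .
\]
The right side equals the left side of \eqref{eq:regret} divided by $\theta$. This proves the first claim.

For the second, choose an index $i$ whose term in \eqref{eq:regret} is at most $\eta$.
Define $s(z)$ to be $s_i(T,Y_{<i})$ with $T_i$ replaced by $z$.
As $T_i$ is independent of $(\hh,(T_k)_{k\ne i},Y_{<i})$, that term equals $\theta\,\EE\LD\psi((f-s)/\theta)$.
The last claim follows from $\psi(x)\le|x|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\pi$ be the distribution of $(\hh,V)$, and let $\pi_{t,y}$ be its conditional distribution given $T=t$, $Y=y$.
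The likelihood depends on $(h,v)$ only through $h$, so $\EE\,\KL(\pi_{T,Y}\|\pi)=I_\theta$.
Write $k=k_{h,v}=\ell(h,\cdot)-g_v$ and $\phi=e^\lambda-1-\lambda$. Define
\[
\beta_t(y)=\int\Big(b(v)+\frac\phi\lambda\,\LD k^2\Big)d\pi_{t,y}
+\frac{\KL(\pi_{t,y}\|\pi)+\log2}{\lambda n}.
\]
This has the stated expectation.
The density $d\pi_{t,y}/d\pi$ is continuous in $y$ and lies in $[e^{-n/\theta},e^{n/\theta}]$, so $q_{t,y}$ and $\beta_t(y)$ are continuous in $y$.
It remains to check \eqref{eq:ub}.

For $|x|\le1$ we have $e^{\lambda x}\le1+\lambda x+\phi x^2$.
Hence, for fixed $(h,v)$ and either sign, $\EE\exp(\pm\lambda n\Delta_Sk)\le\exp(n\phi\,\LD k^2)$.
By Fubini's theorem and Jensen's inequality, the variable
\[
\zeta(S)=\log\int\exp\big(\lambda n|\Delta_Sk|-n\phi\,\LD k^2\big)\,d\pi
\]
satisfies $\EE\zeta\le\log2$.
The Donsker--Varadhan inequality gives, for all $y$ at once,
\[
\int\big(\lambda n|\Delta_Sk|-n\phi\,\LD k^2\big)\,d\pi_{t,y}\le\KL(\pi_{t,y}\|\pi)+\zeta .
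\]
Since $q_{t,y}=\int(g_v+k)\,d\pi_{t,y}$, it follows that
\[
|\Delta_Sq_{t,y}|-\beta_t(y)\le\sup_v\big[|\Delta_Sg_v|-b(v)\big]+\frac{\zeta-\log2}{\lambda n}.
\]
The right side does not depend on $y$ and has nonpositive expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a surrogate of cost $\delta$, and take $\eta\le2\delta+1/(2\sqrt n)$ and $s$ from Lemma~\ref{lem:info}.
For each $z$, the variable $f(z)$ is binary with conditional mean $q(z)$ given $\cF$.
The conditional mean minimizes squared error, and $x^2\le3\psi(x)$ on $[-1,1]$. Therefore
\[
\EE\LD|f-q|=2\,\EE\LD(f-q)^2\le2\,\EE\LD(f-s)^2\le6\eta .
\]
Lemma~\ref{lem:transfer} with $\lambda=1$ gives an admissible $\beta$ with $\EE\beta_T(Y)\le\delta+\eta+(\log2)/n$, because $e-2<1$ and $(f-g_V)^2\le|f-g_V|$.
Adding the two bounds,
\[
C_1\le\delta+7\eta+\frac{\log2}n\le15\delta+\frac5{\sqrt n}.
\]
Taking the infimum over surrogates proves the first assertion.
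Next, $\EE\LD|q-g_V|\le6\eta+\delta\le13\delta+3/\sqrt n$.
Finally, apply Lemma~\ref{lem:agree} for each fixed value of $T$ and average. This gives
\[
\EE L_S|q-g_V|\le4\Big(16\delta+\frac5{\sqrt n}\Big)+\frac2{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgc}]
Clearly (b) implies (a).
By Remark~\ref{rem:single}, (a) implies $C_\star\to0$, and then Lemma~\ref{lem:info} gives (d).

We next bound prediction error by information.
Let $q^{(m)}(z)=\EE[f(z)\mid T_{\le m},Y_{\le m}]$ and $e_m=\EE\LD(f-q^{(m)})^2$. The sequence $e_m$ is nonincreasing.
For $a\in[0,1]$ we have $\PP[a+\xi_1>1]=e^{a-1}/2$, whose derivative in $a$ is at least $1/(2e)$.
Pinsker's inequality, applied to the event $\{Y_i>1\}$, thus gives
\[
I(\hh;Y_i\mid T_{\le i},Y_{<i})
\ge2\,\EE\operatorname{Var}\big(\tfrac12e^{f(T_i)-1}\,\big|\,T_{\le i},Y_{<i}\big)
\ge\frac{e_{i-1}}{2e^2}.
\]
The left sides sum to $I_1$, and $2e^2<15$. Hence
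\begin{equation}\label{eq:curve}
e_m\le15I_1/m\qquad(1\le m\le n).
\end{equation}

Assume (d). Then \eqref{eq:curve} with $m=n$ gives $\EE\LD|f-q|\to0$.
Apply Lemma~\ref{lem:transfer} with the zero function as surrogate, $b=0$, and $\lambda=\sqrt{(I_1+\log2)/n}\to0$.
It gives $\EE\beta_T(Y)\to0$, so (c) holds.

Assume (c). Fix $t$ and $\beta_t$ with cost at most $\tau^2$, where $0<\tau\to0$.
Let $W=Y$ if $\beta_t(Y)\le\tau$, and let $W$ be a single extra symbol otherwise.
Conditioning on $W$ returns $q_{t,Y}$ except on an event of probability at most $\tau$, on which it returns one fixed function.
Its expected distance from $f$ is at most $\tau^2+\tau$.
By Remark~\ref{rem:single}, the class of all its values has expected uniform deviation at most $\tau+1/(2\sqrt n)$.
This proves (b).

Now let the loss be binary.
Under (d), take $m=\lceil\sqrt{n(I_1+1)}\rceil$ and let the rule output the average of $q^{(m)}$ over the noise.
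Then \eqref{eq:curve} and Jensen's inequality give (e).
Under (e), round $s$ to $\{0,1\}$, so that it predicts $f$ at a fresh point with error probability $\epsilon\to0$.
With $H_2$ denoting binary entropy, Fano's inequality gives
\[
I_1\le H\big(f(T_1),\dots,f(T_n)\mid T\big)\le m\log2+nH_2(\epsilon)=o(n).\qedhere
\]
\end{proof}

\section{Proofs for real-valued losses}\label{apx:real}

Write $\Lambda=\log(e/\delta)\ge1$ and $\omega=\omega(\delta)$.
Since $\delta\Lambda\le1$, we have $\delta\le\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:realupper}]
The choice of $\theta$ gives $\sqrt{\theta\delta}=\delta/(\Lambda\theta)=\omega$.
Take $\eta\le5\delta/2$ and $s$ from Lemma~\ref{lem:info}, and let $a=\EE\LD|f-s|$.
Jensen's inequality and \eqref{eq:psi} give $a^2/(2\theta+a)\le\eta$, so $a\le\eta+\sqrt{2\theta\eta}$.
As $s$ is $\cF$-measurable, $\EE\LD|q-s|\le a$. Therefore
\[
\EE\LD|f-q|\le2a\le(5+2\sqrt5)\,\omega .
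\]
Apply Lemma~\ref{lem:transfer} with $\lambda=\Lambda/6$.
Its first two terms sum to at most
\[
e^\lambda\delta=(\Lambda e^{1-\Lambda/2})^{1/3}\,\omega\le2^{1/3}\omega .
\]
Its last term is at most
\[
\frac\eta{\lambda\theta}+\frac{6\log2}n\le(15+6\log2)\,\omega .
\]
The constants add up to less than $30$.
\end{proof}

The lower bounds below use the following consequence of \eqref{eq:ub}.
For \emph{any} sample $S'\sim\Dist^n$, however it is coupled with $V$,
\begin{equation}\label{eq:coupling}
\EE b(V)\ge\EE\big[L_{S'}g_V-\LD g_V\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reallower}]
We have $n\epsilon\ge n\delta\ge1$, so $B\le2n\epsilon\le n$. Also $m\le9\Lambda$.
The probability $p=\PP[d_H(h^j,\tau)\le m/4]$ does not depend on $h$, and Hoeffding's inequality gives $p\le e^{-m/8}\le\delta/e$.
For $u\in\{\pm1\}^d$, the maps $h\mapsto uh$ and $(i,y,j,\tau)\mapsto(i,u_iy,j,u^j\tau)$, with coordinatewise products, preserve $\Dist$ and the loss.
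Hence $\hh$ is uniform on $\HS$.

For the upper bound on $C_\star$, take $g_h(z)=\epsilon\one\{h_i\ne y\}$, $V=\hh$, and the constant $b=\EE\sup_h|\Delta_Sg_h|$.
Writing $Z_k=(i_k,y_k,j_k,\tau_k)$ and using $\epsilon^3\Lambda=\delta^2$,
\[
b=\frac\epsilon{2n}\sum_{i=1}^d\EE\Big|\sum_{k:\,i_k=i}y_k\Big|
\le\frac\epsilon2\sqrt{\frac dn}\le\frac\epsilon2\sqrt{18\epsilon\Lambda}=\frac{\sqrt{18}}2\,\delta .
\]
The cost is $b+p/2\le3\delta$.

Now let $g_v=\ell(Q_v,\cdot)$ for Gibbs classifiers $Q_v$.
Given $(\hh,V)$, draw $h'\sim Q_V$, and put $\alpha=\EE d_H(h',\hh)/d$.
Averaging over $(j,\tau)$ inside the absolute value cancels the second term of the loss, so
\[
\EE\LD|f-g_V|\ge\epsilon\alpha .
\]
We may therefore assume that $\alpha\le1/8$.

Build a sample $S'$ as follows.
Draw $n$ uniform triples $(i'_k,y'_k,j'_k)$ independently of everything else.
At the first occurrence of each block index $j$, set $\tau'_k=\hh^j$. At later occurrences, draw $\tau'_k$ afresh.
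The blocks of $\hh$ are independent and uniform, so $S'\sim\Dist^n$.
Each block index occurs with probability $\rho=1-(1-1/B)^n\ge1/2$.
Only the second term of the loss, at first occurrences, contributes to the right side of \eqref{eq:coupling}.
By Markov's inequality,
\[
\EE b(V)\ge\frac\rho{2n}\sum_{j=1}^B\Big(\PP\big[d_H((h')^j,\hh^j)\le m/4\big]-p\Big)
\ge\frac{\rho B}{2n}(1-4\alpha-p)\ge\frac B{16n}\ge\frac\epsilon{16}.\qedhere
\]
\end{proof}

\section{Proofs for forgetting}\label{apx:bits}

\begin{proof}[Proof of Theorem~\ref{thm:bitsupper}]
Let $(g_w)$ and $b$ be the given family and uniform bound.
Given $W$, draw $m-1$ pairs from the conditional distribution of $(S,\hh)$, independently of each other and of $(S,\hh)$.
Insert the true pair among them at a uniformly random position.
Let $W'$ consist of $W$ and the resulting list $(S_j,h_j)_{j\le m}$.

Given $W$, the list is i.i.d.\ and is independent of the position.
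So the position is uniform given $W'$.
It follows that $H(S\mid W')\le\log m$, and that conditioning on $W'$ gives
\[
g'_{W'}=\frac1m\sum_{j=1}^m\ell(h_j,\cdot).
\]
Given $W$, each of the $N$ values of $g'_{W'}$ is an average of $m$ i.i.d.\ variables in $[0,1]$, whose mean is the corresponding value of $g_W$.
Hoeffding's lemma and the maximal inequality give
\[
\EE\|g'_{W'}-g_W\|_\infty\le\sqrt{\frac{\log(2N)}{2m}}.
\]
The function $b'(w')=b(w)+2\|g'_{w'}-g_w\|_\infty$, where $w$ is the first component of $w'$, is a uniform bound for the new family.
The cost rises by at most $3\,\EE\|g'_{W'}-g_W\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bitslower}]
Let the feature be uniform on $[N]$ and the label be always $0$, and identify $\Ss$ with $[N]$. Put
\[
p=\frac1{\log N},\qquad m=\Big\lfloor\frac{\log N}{16\log\log N}\Big\rfloor .
\]
Then $p^m\ge N^{-1/16}$ and $\log m=(1-o(1))\log\log N$.

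\emph{The algorithm.}
For each multiset $s$ of $n$ points, form a set $A_s\subseteq[N]$ by including each point independently with probability $p$.
For a fixed collection $J$ of multisets, Hoeffding's inequality shows that $\Dist(\bigcap_{s\in J}A_s)$ is within $N^{-1/3}$ of $p^{|J|}$, except with probability $2\exp(-2N^{1/3})$.
There are at most $(N^n+1)^{2m}=\exp(o(N^{1/3}))$ collections with $|J|\le2m$.
For large $N$, we may thus fix sets for which the estimate holds for all of them.

Now delete the points of $s$ from $A_s$.
Each of these intersections loses measure at most $2mn/N\le N^{-1/3}$.
Since $p^{2m}\ge N^{-1/8}$, we obtain
\begin{equation}\label{eq:pseudo}
\Big|\,p^{-|J|}\,\Dist\Big(\bigcap_{s\in J}A_s\Big)-1\Big|\le\kappa:=2N^{-5/24}\qquad\text{whenever }|J|\le2m .
\end{equation}
Note that $n\kappa\to0$.
Let $M$ be the multiset of training points, and let $\hh$ predict $1$ exactly on $A_M$.
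This algorithm is permutation-invariant, interpolates, and has risk at most $2p$.

\emph{A bad sample.}
Given $W$, define
\[
J_W=\big\{s:\PP[M=s\mid W]\ge1/m\big\},\qquad B_W=\bigcap_{s\in J_W}A_s ,
\]
where an empty intersection is $[N]$.
Then $|J_W|\le m$.
Applying Markov's inequality to minus the logarithm of the posterior probability of $M$ gives
\[
\PP[M\notin J_W]\le\frac{H(M\mid W)}{\log m}\le\frac{H(S\mid W)}{\log m}.
\]
The surrogate $g_W$ is at least $\PP[M\in J_W\mid W]$ everywhere on $B_W$.
So if $S''$ consists of $n$ independent uniform draws from $B_W$, then
\begin{equation}\label{eq:bad}
\EE\big[L_{S''}g_W-\LD g_W\big]\ge1-\frac{H(S\mid W)}{\log m}-2p .
\end{equation}

\emph{The bad sample is nearly i.i.d.}
Let $r$ be the density of the marginal distribution of $S''$ with respect to $\Dist^n$, and let $\widetilde W$ be an independent copy of $W$. Then
\[
\int r^2\,d\Dist^n=\EE\bigg[\bigg(\frac{\Dist(B_W\cap B_{\widetilde W})}{\Dist(B_W)\,\Dist(B_{\widetilde W})}\bigg)^{n}\bigg].
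\]
When $J_W$ and $J_{\widetilde W}$ are disjoint, \eqref{eq:pseudo} bounds the ratio by $(1+\kappa)/(1-\kappa)^2$.
In every case the ratio is at most $1/\Dist(B_W)\le2N^{1/16}$.
For each $s$, Markov's inequality gives $\PP[s\in J_W]\le m\,\PP[M=s]\le m(n/N)^n$.
So the two collections meet with probability at most $m^2(n/N)^n$. Hence
\[
\int r^2\,d\Dist^n\le\Big(\frac{1+\kappa}{(1-\kappa)^2}\Big)^n+m^2\big(2N^{-13/16}\big)^n=1+o(1),
\]
uniformly in $W$.

The distribution of $S''$ is therefore within $o(1)$ of $\Dist^n$ in total variation.
On an extension of the probability space there is a sample $S'\sim\Dist^n$ with $\PP[S'\ne S'']=o(1)$.
Combining \eqref{eq:coupling} and \eqref{eq:bad} gives $\EE b(W)\ge1-H(S\mid W)/\log m-o(1)$.
This proves the claim when $H(S\mid W)\le\log\log N$, and the claim is trivial otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Every output of the algorithm has risk at most $n2^{-2d}=o(1)$.
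The same is then true of every surrogate obtained by conditioning, so $\EE\LD|f-g_W|=o(1)$.

For the upper bound, use the decoys from the proof of Theorem~\ref{thm:bitsupper}, with $m=2^k$ and the trivial initial $\sigma$-field.
The function $b(w)=\|g_w\|_\infty$ is a uniform bound.
It is at most $1/m$ unless two of the listed datasets share a point.
That event has probability at most $m^2n^22^{-2d}=o(1)$.

For the lower bound, we follow \citet{NDR} in testing on the sample $\bar S\sim\Dist^n$ of correctly labelled antipodes of $S$.
Let $P$ be the posterior probability, given $W$, of the realized value of $S$.
Then $L_{\bar S}g_W\ge P\,L_{\bar S}f$.
Moreover $L_{\bar S}f=1$ unless $S$ contains an antipodal pair, which has probability at most $n^22^{-2d}=o(1)$.
By Jensen's inequality, $\EE P\ge e^{-H(S\mid W)}\ge2^{-k}$.
Now \eqref{eq:coupling} gives $\EE b(W)\ge2^{-k}-o(1)$.
\end{proof}

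\end{document}
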